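# Multi-Task Pretraining Provably Rounds ReLU Neurons to a Hidden Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multi-task pretraining typically say that a network finds the subspace spanned by the features its tasks share. They do not say what an individual neuron becomes. We study this question in the model of Collins et al., where labels are Boolean functions of $\operatorname{sign}(\mathbf{Mx})$ for a hidden matrix $\mathbf M$ with $r$ orthonormal rows. We prove that repeating their update drives neurons *away* from the individual features. For every $r\ge2$, the two largest feature coordinates of almost every neuron become equal in magnitude. With probability $1-e^{-\Omega(r)}$ all $r$ coordinates do, and a neuron initialized at $\mathbf w^0$ converges in direction to the cube diagonal $\mathbf M^\top\operatorname{sign}(\mathbf{Mw}^0)/\sqrt r$. This rounding also occurs under SGD with two samples per task, and when a typical task uses only $O(1)$ features. For large $r$, the limiting weights nevertheless determine each feature up to sign. Finally, rounding fails with positive probability for every $r\ge3$, because normalized sums of two features are attractors too.

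## 1 Introduction

Pretraining on many tasks is widely credited with teaching a network the features that those tasks share. In theoretical work this usually means subspace recovery. Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai [1] proved such a guarantee for a two-layer ReLU network, with labels depending on the signs of $r$ orthonormal projections $\mathbf m_1^\top\mathbf x,\dots,\mathbf m_r^\top\mathbf x$. They showed that updating the task-specific heads first induces a pseudo-contrastive loss. One gradient step on this loss turns the initial weights $\mathbf W^0$ into approximately a multiple of $\mathbf W^0\mathbf M^\top\mathbf M$.

Their tasks single out a basis as well as a subspace, but $\mathbf W^0\mathbf M^\top\mathbf M$ does not depend on that basis. This leaves a natural question: *if the update is repeated, where does each neuron go?*

One would expect it to go to the nearest feature, as provably happens for additive targets with orthogonal directions [2]. We show that the opposite occurs.

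- **No neuron prefers a feature.** For every $r\ge2$, almost every neuron becomes equally aligned with its two leading features (Theorem 3.2).
- **An exact formula for the limit.** With probability $1-e^{-\Omega(r)}$, a neuron converges to the cube diagonal in its initial orthant. We prove this for the population dynamics (Theorem 3.3) and give a finite-sample version for SGD on the hinge loss (Theorem 3.4).
- **Recovery of the individual features.** For large $r$, the limits of $O(r^2)$ neurons determine the rows of $\mathbf M$ up to sign and order (Corollary 3.5).
- **Negative result.** For every $r\ge3$, an open set of neurons discards all but two features (Theorem 3.7).

**Notations.** Vectors and matrices are bold, $[r]=\{1,\dots,r\}$, and $\sigma$ is the ReLU. We write $p^S=\prod_{l\in S}p_l$ and $(-1)!!=0!!=1$. The variables $U,U_1,U_2,\dots$ are independent and uniform on $[0,1]$, and $\xi=1-U^2$. The letters $c,C$ denote positive absolute constants.

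### 1.1 Related Work

**Multi-task feature learning.** The model, the update and the pseudo-contrastive loss come from [1]. Recent work gives faster algorithms for linear representations [3] and sharp rates for estimating a shared subspace [4]. Individual latent factors can be identified by learning rules that explicitly promote task sparsity [5, 6]. Our algorithm has no such penalty, and its neurons mix features even when the tasks are sparse.

**Limits of individual neurons.** That small ReLU neurons condense onto special directions goes back to Maennel et al. [7]. The closest analysis to ours is by Şimşek, Bendjeddou and Hsu [2], who study decoupled neurons on a single additive target. With orthogonal index vectors their neurons converge to the nearest one, and the average of the index vectors attracts only when these are sufficiently correlated. Abedsoltan et al. [8] prove specialization on clustered data. Clustering along four diagonals is known for a single XOR task, with Boolean [9] or Gaussian [10] inputs, and is the analogue of our case $r=2$. Equal-magnitude weights also describe maximum-margin networks for one parity with a polynomial activation [11]. To our knowledge, no earlier work determines the neuron limits in the model of [1].

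**Polysemanticity.** Neurons that respond to several features have been attributed to a shortage of width [12] and to chance collisions at initialization [13]. In our setting, mixing occurs at every width and for almost every initialization.

## 2 Formulation

### 2.1 Tasks and data

Let $d>r\ge2$, and let $\mathbf M\in\mathbb R^{r\times d}$ have orthonormal rows $\mathbf m_1,\dots,\mathbf m_r$, which we call the features. A task is a link function $g:\{\pm1\}^r\to\{\pm1\}$ drawn from a distribution $\mathcal T$. Its samples are $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_d)$ with labels $y=g(\operatorname{sign}(\mathbf{Mx}))$.

**Assumption 2.1.** There is $\lambda\in(0,1]$ such that, for all $\mathbf z,\mathbf z'\in\{\pm1\}^r$,
$$\mathbb E_{g\sim\mathcal T}[g(\mathbf z)g(\mathbf z')]=\prod_{i=1}^r\frac{1+\lambda z_iz_i'}{1+\lambda}.$$

**Example 1: Diverse tasks.** The case $\lambda=1$ is exactly the diversity assumption of [1]. It covers uniformly random Boolean functions and uniformly random parities.

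**Example 2: Sparse tasks.** Let $g$ be the parity of a random set containing each index independently with probability $\lambda/(1+\lambda)$. For $\lambda=1/r$, a task uses fewer than one feature on average.

Assumption 2.1 is in force throughout. We set
$$\rho=\frac{2\lambda}{\pi},\qquad \kappa=\frac{4\lambda^2}{\pi^3(1+\lambda)^r},\qquad \tau=\begin{cases}1/10&\text{if }\lambda\le1/15,\\ 1/200&\text{otherwise.}\end{cases}$$
The signal strength $\kappa$ is $\Theta(2^{-r})$ for $\lambda=1$ and $\Theta(r^{-2})$ for $\lambda=1/r$.

### 2.2 Network and loss

The network predicts $\hat y=\mathbf a^\top\sigma(\mathbf{Wx})$, where $\mathbf W\in\mathbb R^{m\times d}$ is shared and the head $\mathbf a$ is task-specific. The loss is $\ell(\hat y,y)=\max(1-y\hat y,0)$. As in [1], biases are zero during pretraining, and the rows of $\mathbf W^0$ are i.i.d. $\mathcal N(\mathbf 0,\nu_{\mathbf w}^2\mathbf I_d)$.

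### 2.3 Algorithm

Each round draws a new task and two samples $(\mathbf x',y')$ and $(\mathbf x,y)$ from it. The head takes one gradient step from zero on the first sample. The representation then takes one step on the second:
$$\mathbf a^t=y'\sigma(\mathbf W^t\mathbf x'),\qquad \mathbf W^{t+1}=(1-\eta\lambda_{\mathbf w})\mathbf W^t-\eta\nabla_{\mathbf W}\,\ell\big(\mathbf a^{t\top}\sigma(\mathbf{Wx}),y\big)\big|_{\mathbf W=\mathbf W^t}.\tag{1}$$
Like [1], we work with small weights, so that the hinge loss is affine. Whenever $|\hat y|<1$, each neuron follows
$$\mathbf w^{t+1}=(1-\eta\lambda_{\mathbf w})\mathbf w^t+\eta\,yy'\,\sigma(\mathbf w^{t\top}\mathbf x')\,\sigma'(\mathbf w^{t\top}\mathbf x)\,\mathbf x.\tag{2}$$
Averaging (2) gives the population flow
$$\dot{\mathbf w}=\tfrac12\nabla\Phi(\mathbf w)-\lambda_{\mathbf w}\mathbf w,\qquad \Phi(\mathbf w)=\mathbb E_g\Big[\big(\mathbb E_{\mathbf x}[y\,\sigma(\mathbf w^\top\mathbf x)]\big)^2\Big].\tag{3}$$
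Here $-\Phi$ is one neuron's share of the pseudo-contrastive loss of [1].

We describe a neuron by its direction $\mathbf v=\mathbf w/\|\mathbf w\|_2$ and its energies
$$p_i=(\mathbf m_i^\top\mathbf v)^2\quad(i\in[r]),\qquad p_0=1-\sum_{i\in[r]}p_i.$$
It is *generic* if $p_0,\dots,p_r>0$, which holds almost surely at initialization. Its *rounding* is
$$\operatorname{rd}(\mathbf w)=\mathbf M^\top\operatorname{sign}(\mathbf{Mw})/\sqrt r .$$

## 3 Theoretical Results

**Neuron limits.** Our results rest on the following proposition. It gives two conditions under which the weaker of two feature coordinates has the larger growth rate.

**Proposition 3.1.** From a generic initialization, (3) has a unique solution for all $t\ge0$. The solution remains generic, $\operatorname{sign}(\mathbf{Mw})$ is constant, and
$$\dot p_i=\kappa\,p_i\Big(q_i-\sum_{l=0}^rp_lq_l\Big),\qquad i=0,\dots,r,\tag{4}$$
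for smooth functions of $\mathbf p$ with $q_0=0$ and $q_1,\dots,q_r\ge2$. Moreover, let $i,j\in[r]$ satisfy $p_i\ge p_j$. Then
$$q_j-q_i\ \ge\ \tfrac1{200}(p_i-p_j)\tag{5}$$
under either of the following conditions:

- (a) $p_l\le1.005\,p_j$ for all $l\in[r]\setminus\{i,j\}$;
- (b) $p_l\le\tau$ for all $l\in[r]$.

The two largest coordinates always satisfy condition (a). This yields a conclusion for every $r$ and every generic neuron.

**Theorem 3.2 (No preferred feature).** Consider (3) from a generic initialization, with the features numbered so that $p_1(0)\ge\dots\ge p_r(0)$. This order is preserved. Let $t_0=\frac1{2\kappa}\log\frac1{1-p_0(0)}$. For all $t\ge t_0$,
$$p_0(t)\le e^{-2\kappa(t-t_0)},\qquad 0\le\frac{p_1(t)}{p_2(t)}-1\le\Big(\frac{p_1(0)}{p_2(0)}-1\Big)e^{-\kappa(t-t_0)/(400r)}.$$
In particular, $\limsup_{t\to\infty}\max_i|\mathbf m_i^\top\mathbf v(t)|\le1/\sqrt2$. If $r=2$, then $\mathbf v(t)\to\operatorname{rd}(\mathbf w(0))$.

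Thus a neuron abandons a feature even if it starts arbitrarily close to it. The next result identifies the limit of a typical neuron. Put $\Lambda=r^{-2}\sum_{i\in[r]}1/p_i\ge1$.

**Theorem 3.3 (Rounding).** Let $\mathbf w(0)$ be generic, and suppose that
$$\|\mathbf{Mw}(0)\|_\infty^2\le\tau\|\mathbf{Mw}(0)\|_2^2\qquad\text{or}\qquad\max_{i\in[r]}p_i(0)<1.005\min_{i\in[r]}p_i(0).$$
Then
$$\big\|\mathbf v(t)-\operatorname{rd}(\mathbf w(0))\big\|_2^2\le\Lambda(0)\,e^{-\kappa t/(200r)}.$$
A Gaussian initialization satisfies the first condition with probability at least $1-2re^{-\tau r/2}$.

The second condition shows that all $2^r$ diagonals are attractors for every $r$. The first shows that, for large $r$, they attract nearly every neuron. Whereas one step approximately projects $\mathbf W^0$ to a multiple of $\mathbf W^0\mathbf M^\top\mathbf M$, many steps round it to $\operatorname{sign}(\mathbf W^0\mathbf M^\top)\mathbf M$, up to row scaling.

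**Finite samples.** The stochastic algorithm reaches the same limit.

**Theorem 3.4 (End-to-end guarantee).** Let $\epsilon,\delta\in(0,1/2)$ and $\lambda_{\mathbf w}=1$. There are a step size $\eta$ and a number of tasks
$$T=O\Big(\frac{d\,r^4}{\kappa^2\epsilon^4\delta^3}\log^2\frac d{\epsilon\delta}\Big)$$
such that the following holds for any width $m$ and any $0<\nu_{\mathbf w}^2\le\delta/(4mdT)$. For each neuron $j$ of algorithm (1), with probability at least $1-\delta-2re^{-\tau r/8}$,
$$\big\|\mathbf v_j^T-\operatorname{rd}(\mathbf w_j^0)\big\|_2\le\epsilon .$$

For the sparse tasks with $\lambda=1/r$, this bound is polynomial in all parameters.

**Downstream consequences.** The matrix $\mathbf W^0\mathbf M^\top\mathbf M$ is unchanged when the features are rotated within their span, so it cannot identify them. The rounded weights can.

**Corollary 3.5.** Run (3) on $m$ independently initialized neurons.

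1. If $m\ge C(r^2+\log(1/\delta))$, then with probability at least $1-\delta-2mre^{-\tau r/2}$ all directions converge, and their limits determine $\mathbf m_1,\dots,\mathbf m_r$ up to sign and order. The features are found by solving a linear system and diagonalizing a matrix.
2. If $2re^{-\tau r/2}\le1/2$ and $m\ge2^{r+1}\log(2^r/\delta)$, then with probability at least $1-\delta$ every diagonal is the limit of some neuron. On inputs with $\mathbf{Mx}\in\{\pm1\}^r$, every link function is then represented exactly by a linear head on the units $\sigma(\sqrt r\,\mathbf v_j(\infty)^\top\mathbf x-r+1)$.

Part 2 covers the downstream inputs of [1, Theorem 3.3], which uses an additional random layer of width $\exp(\tilde O(r^5))$. Width $2^r-1$ is necessary by the VC dimension of halfspaces.

**Remark 3.6 (Constants).** We have not optimized $\tau$. For $\lambda=1/r$, the failure bound in Theorem 3.3 is below $2\%$ at $r=200$. For $\lambda=1$, it is informative only when $r$ is in the thousands. Theorem 3.2, the local attraction of the diagonals, and the next theorem do not require large $r$.

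### 3.1 Negative Results

For $r=2$, almost every neuron is rounded. This is false for every larger $r$.

**Theorem 3.7.** Let $r\ge3$. Each vector $(\pm\mathbf m_i\pm\mathbf m_j)/\sqrt2$ with $i\ne j$ has a neighborhood in the sphere from which every generic direction converges to it under (3).

Hence (5) does not hold unconditionally, and Theorem 3.3 is false with $\tau=1/2$.

## 4 Proof Sketch

We outline the proof of Proposition 3.1. Complete proofs are in the appendices.

**Step 1: Compute the loss exactly.** The function $\Phi$ is a weighted sum of squared correlations between the neuron and parities of $\operatorname{sign}(\mathbf{Mx})$. Parities of size at most one drive the subspace recovery in [1], but their total contribution is invariant under rotations of the features. The choice of direction within the subspace is made by the larger even parities, which we compute in closed form.

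**Step 2: Separate two opposing effects.** We write $q_j-q_i=\mathsf G-\mathsf L$. The gain $\mathsf G$ comes from parities containing both $i$ and $j$, which reward balance. The loss $\mathsf L$ comes from parities containing exactly one of them, which reward imbalance. The two are of the same order, so the constants decide the outcome.

**Step 3: Bound the gain.** The terms of $\mathsf G$ need not be positive. However, their sum is an expectation of a product of nonnegative functions. Replacing one factor by a positive-definite minorant makes every term nonnegative, and the first term alone gives the constant $\sqrt2\pi/5>0.888$.

**Step 4: Bound the loss.** We compare each order of $\mathsf L$ with the probabilities of weighted sampling without replacement, which sum to at most one whatever $r$ is. Summing over the orders gives, up to small corrections, the constant $\frac23(1-\rho^2)^{-1/2}<0.865$.

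## 5 Conclusion

In the model of [1], continued pretraining makes neurons balance the features. For large $r$ it rounds almost all of them to the hidden hypercube, so the layer identifies the features even though no neuron represents one. We do not know whether diagonals and two-feature sums are the only attractors. It also remains open what happens when biases are trained, or when the weights grow enough for the hinge loss to couple the neurons.

## A Proofs of Proposition 3.1 and Theorems 3.2 and 3.3

### A.1 General lemmas

Let $N$ be standard normal. We use four classical facts.

**(F1)** $\mathbb E[e^{\mathrm isN}\operatorname{sign}N]=\mathrm i\sqrt{2/\pi}\,s\,\mathbb Ee^{-s^2\xi/2}$. After division by $\mathrm i$, both sides solve $f'=\sqrt{2/\pi}-sf$ with $f(0)=0$.

**(F2)** (Craig [14].) For $s\ge0$, $\;\mathbb P(N>s)=\frac1\pi\int_0^{\pi/2}e^{-s^2/(2\cos^2\theta)}\,d\theta$.

**(F3)** (Ohlin [15].) Suppose $X$ and $Y$ have equal means, and their distribution functions satisfy $F_X\le F_Y$ to the left of some point and $F_X\ge F_Y$ to its right. Then $\mathbb Ef(X)\le\mathbb Ef(Y)$ for convex $f$. This applies to $X=\xi$ and $Y=\frac43U$: both have mean $\frac23$, and the functions $1-\sqrt{1-s}$ and $\frac34s$ cross only at $s=\frac89$.

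**(F4)** (Feynman's formula.) If $L$ is affine and positive on a $k$-simplex, the average of $L^{-k-1}$ over the simplex equals the product of the values of $1/L$ at its $k+1$ vertices.

**Lemma A.1.** For $u\ge0$, $\;\mathbb P(\chi_3^2>u)\ge(1-u/10)\,e^{-u/4}$.

*Proof.* By Jensen's inequality and $\mathbb E\chi_2=\sqrt{\pi/2}$,
$$e^{u/2}\,\mathbb P(\chi_3^2>u)=\frac1{\sqrt{2\pi}}\int_0^\infty\sqrt{u+s}\,e^{-s/2}ds=\sqrt{\tfrac2\pi}\,\mathbb E\sqrt{u+\chi_2^2}\ge\sqrt{1+2u/\pi}.$$
It remains to show that $(1-u/10)^2e^{u/2}\le1+2u/\pi$ on $[0,10]$. Equality holds at $0$, and the left side has derivative $(10-u)(6-u)e^{u/2}/200$. This is nonpositive on $[6,10]$. On $[0,6]$ it is at most $(8-u)^2e^{u/2}/200\le16e^2/200<2/\pi$. ∎

### A.2 Analysis of the population gradient

For $S\subseteq[r]$, let $Z_S=1-\sum_{l\in S}U_l^2p_l$.

**Lemma A.2.** For a unit vector $\mathbf v$ with $p_0>0$,
$$2\pi(1+\lambda)^r\,\Phi(\mathbf v)=H(\mathbf p):=1+\lambda\sum_{i\in[r]}p_i+\sum_{\substack{n\ge2\\ n\text{ even}}}\rho^n((n-3)!!)^2\sum_{|S|=n}p^S\big(\mathbb EZ_S^{-(n-1)/2}\big)^2 .$$

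*Proof.* Put $v_l=\mathbf m_l^\top\mathbf v$, $\mathbf z=\operatorname{sign}(\mathbf{Mx})$ and $c_S=\mathbb E[\sigma(\mathbf v^\top\mathbf x)z^S]$. Expanding the product in Assumption 2.1 gives $\Phi=(1+\lambda)^{-r}\sum_S\lambda^{|S|}c_S^2$. Since $\sigma(s)=(s+|s|)/2$, we have $c_\emptyset=1/\sqrt{2\pi}$, $c_{\{l\}}=v_l/\sqrt{2\pi}$, and $c_S=0$ for odd $|S|\ge3$.

Let $|S|=n\ge2$ be even. Independence and (F1) give
$$\mathbb E[e^{\mathrm i\omega\mathbf v^\top\mathbf x}z^S]=\big(\mathrm i\omega\sqrt{2/\pi}\big)^nv^S\,\mathbb Ee^{-\omega^2Z_S/2}.$$
As in [16], write $|s|=\frac2\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}d\omega$. Integrating over $\omega$ yields
$$c_S=\frac{(-1)^{n/2+1}}{\sqrt{2\pi}}\,(2/\pi)^{n/2}(n-3)!!\;v^S\,\mathbb EZ_S^{-(n-1)/2}.\qquad∎$$

For a set $Q$ of odd size $k$, define
$$\psi_Q(t)=\mathbb E(Z_Q-t)^{-k/2},\qquad\bar\psi_Q(t)=\mathbb E\,\psi_Q(U^2t).$$
Since $\sqrt t\,\bar\psi_Q(t)=\int_0^{\sqrt t}\psi_Q(s^2)\,ds$, the derivative of $t\bar\psi_Q(t)^2$ is $\psi_Q(t)\bar\psi_Q(t)$. Hence, for $i\in[r]$,
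$$q_i:=\frac{1}{\rho^2}\frac{\partial H}{\partial p_i}=\frac{\pi^2}{4\lambda}+\sum_{k\text{ odd}}\rho^{k-1}((k-2)!!)^2\sum_{|Q|=k,\ i\notin Q}p^Q\,\psi_Q(p_i)\,\bar\psi_Q(p_i).\tag{6}$$
For $i\notin Q$ and $0\le t\le p_i$, we have $Z_Q-t\ge(1-U_l^2)p_l$ for each $l\in Q$. Therefore
$$\sqrt{p^Q}\,(Z_Q-t)^{-k/2}\le\prod_{l\in Q}(1-U_l^2)^{-1/2}.\tag{7}$$
The right side is integrable, so each $q_i$ is bounded on the open simplex.

For the rest of this subsection, fix a generic $\mathbf p$ and indices with $a:=p_i>b:=p_j$. Put
$$I=[r]\setminus\{i,j\},\qquad \mu=1-a-b,\qquad D_Q=\mu-\sum_{l\in Q}U_l^2p_l\quad(Q\subseteq I).$$
Write $q_j-q_i=\mathsf G-\mathsf L$, where $-\mathsf L$ collects the terms of (6) with $Q\subseteq I$ and $\mathsf G$ collects the others.

**Lemma A.3 (Gain).** $\;\mathsf G\ge0.888\,\dfrac{a-b}{1-2b/3}$.

*Proof.* Take independent pairs $(X_l,Y_l)$ for $l\in I\cup\{0\}$. The pair $(X_0,Y_0)$ is standard normal. The others have density
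$$\tfrac1{2\pi}e^{-(x^2+y^2)/2}\big(1+\lambda\operatorname{sign}(xy)\big).$$
Let $X=\sum_l\sqrt{p_l}X_l$ and $Y=\sum_l\sqrt{p_l}Y_l$. Each is $\mathcal N(0,\mu)$, and (F1) gives
$$\mathbb Ee^{\mathrm i(\omega X-\omega'Y)}=\sum_{R\subseteq I}(\rho\omega\omega')^{|R|}\,p^R\;\mathbb Ee^{-\omega^2D_R/2}\;\mathbb Ee^{-\omega'^2D_R/2}.\tag{8}$$

We draw two consequences from (8). First, let $A$ and $B$ be even Schwartz functions with nonnegative Fourier transforms. When (8) is integrated against these transforms, the terms with odd $|R|$ vanish and the others are nonnegative. Keeping only $R=\emptyset$ gives
$$\mathbb E[A(X)B(Y)]\ge\mathbb EA(X)\;\mathbb EB(Y).\tag{9}$$
Second, let $\varphi_s(x)=s^{-1/2}e^{-x^2/(2s)}=\frac1{\sqrt{2\pi}}\int e^{-s\omega^2/2+\mathrm i\omega x}d\omega$. Then
$$\mathbb E[\varphi_s(X)\varphi_{s'}(Y)]=\sum_{n\text{ even}}\rho^n((n-1)!!)^2\sum_{R\subseteq I,\,|R|=n}p^R\;\mathbb E(D_R+s)^{-\frac{n+1}2}\;\mathbb E(D_R+s')^{-\frac{n+1}2}.\tag{10}$$

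Let $\xi,\xi',\xi''$ be i.i.d. and independent of everything else, and put $\zeta=a\xi'+b\xi''$. For $R\subseteq I$ of even size $n$, the definitions give
$$\psi_{R\cup\{i\}}(b)=\mathbb E(D_R+a\xi)^{-\frac{n+1}2},\qquad \psi_{R\cup\{j\}}(a)=\mathbb E(D_R+b\xi)^{-\frac{n+1}2},$$
$$\bar\psi_{R\cup\{i\}}(b)=\bar\psi_{R\cup\{j\}}(a)=\mathbb E(D_R+\zeta)^{-\frac{n+1}2}.$$
Comparing (6) with (10), we obtain
$$\mathsf G=\mathbb E\big[\big(a\varphi_{a\xi}(X)-b\varphi_{b\xi}(X)\big)\varphi_\zeta(Y)\big].$$

By (F2), $t\,\mathbb E\varphi_{t\xi}(x)=\pi\sqrt t\;\mathbb P(N>|x|/\sqrt t)$. The derivative of this expression in $t$ is $\frac\pi{4\sqrt t}\mathbb P(\chi_3^2>x^2/t)$. By Lemma A.1, the derivative is at least $\frac\pi{4\sqrt t}A_t(x)$, where
$$A_t(x)=\Big(1-\frac{x^2}{10t}\Big)e^{-x^2/(4t)}.$$
The Fourier transform of $A_t$ is a positive multiple of $(2+t\omega^2)e^{-t\omega^2}$. Using first $\varphi_\zeta\ge0$ and then (9),
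$$\mathsf G\ge\mathbb E\varphi_\zeta(Y)\int_b^a\frac\pi{4\sqrt t}\,\mathbb EA_t(X)\,dt=\mathbb E(\mu+\zeta)^{-1/2}\cdot\frac\pi{2\sqrt2}\int_b^a\frac1{\sqrt{\mu+2t}}\Big(1-\frac\mu{5(\mu+2t)}\Big)dt .$$

Jensen's inequality gives $\mathbb E(\mu+\zeta)^{-1/2}\ge(1-2b/3)^{-1/2}$ and $\int_b^a(\mu+2t)^{-1/2}dt\ge a-b$. Since $\mu+2b\le1$, we also have $\mu/(\mu+2t)\le1-2b$ for $t\ge b$. Thus
$$\mathsf G\ge\frac{\sqrt2\pi}5\,(1+b/2)\,(1-2b/3)^{-1/2}\,(a-b).$$
Finally, $(1+b/2)^2(1-2b/3)\ge(1+b)(1-2b/3)\ge1$, because $b\le1/2$. ∎

To bound $\mathsf L$, define for $s\ge0$
$$J_k(s)=k!\sum_Qp^Q\;\mathbb E(D_Q+s)^{-\frac k2}\;\mathbb E(D_Q+s)^{-\frac k2-1},\qquad\Omega_k(s)=k!\sum_Qp^Q\;\mathbb E(D_Q+s)^{-k-1},$$
where the sums run over the $k$-subsets of $I$. Hölder's inequality gives $J_k\le\Omega_k$. Let $p_*=\max_{l\in I}p_l$, with $p_*=0$ if $I$ is empty.

**Lemma A.4.**

1. If $kp_*<\mu+s$, then $\Omega_k(s)\le1/(\mu+s-kp_*)$.
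2. If $p_*\le s$, then $\Omega_k(s)\le1/(\mu+4s/3)$.
3. If $k\ge3$ and $\max_{l\in[r]}p_l\le1/10$, then $J_k(s)\le20k$.

*Proof.* For a tuple $(l_1,\dots,l_k)$ of distinct elements of $I$, put $P_n=p_{l_1}+\dots+p_{l_n}$, $P_0=0$ and $A=\mu-P_k$. If $Q$ is the underlying set, then $D_Q=A+\sum_{l\in Q}(1-U_l^2)p_l$.

By (F3), replacing each $1-U_l^2$ by $\frac43U_l$ can only increase $\Omega_k$. Split $[0,1]^Q$ into $k!$ simplices according to the order of the $U_l$, and apply (F4) to each. This gives
$$\Omega_k(s)\le\sum_{(l_1,\dots,l_k)}\Big(\prod_{n=1}^k\frac{p_{l_n}}{A+P_n}\Big)\,\Pi,\qquad\text{where }\ \Pi=\frac1{A+s}\prod_{n=1}^k\frac{A+P_n}{A+s+\frac43P_n}.$$
Now sample from $I\cup\{0\}$ without replacement, with weights $p_l$. The product in parentheses is the probability that the first $k$ draws are $l_k,\dots,l_1$, in that order. These probabilities sum to at most one, so it suffices to bound $\Pi$ for each tuple.

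Part 1 follows from $\Pi\le1/(A+s)$. For part 2, regroup the factors as
$$\Pi=\frac1{A+s+\frac43P_k}\prod_{n=1}^k\frac{A+P_n}{A+s+\frac43P_{n-1}}.$$
Every factor in the product is at most one, since $p_{l_n}\le s$. Keep only the last, and put $u=p_{l_k}\le s$. Then
$$\Pi\le\frac\mu{(\mu+s+u/3)(\mu+s-u)}\le\frac1{\mu+4s/3},$$
because the middle expression increases with $u$.

For part 3 we may take $s=0$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb ED_Q^{-k/2}\;\mathbb ED_Q^{-k/2-1}\le\mathbb ED_Q^{-(k-1)}\,\big(\mathbb ED_Q^{-1}\,\mathbb ED_Q^{-3}\big)^{1/2}\le\mathbb ED_Q^{-(k-1)}\,\big(\mathbb ED_Q^{-3}\big)^{2/3}.$$
Here $\mu\ge0.8$ and $p_l/\mu\le1/8$. Since $1-U_l^2\ge1-U_l$, the weighted AM–GM inequality gives $D_Q\ge\mu\prod_{l\in Q}(1-U_l)^{p_l/\mu}$. By convexity of $-\log(1-3u)$ on $[0,1/8]$,
$$\mathbb ED_Q^{-3}\le\mu^{-3}\prod_{l\in Q}(1-3p_l/\mu)^{-1}\le0.8^{-3}\cdot1.6^8<20^{3/2}.$$
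Next, use $1-U_l^2\ge1-U_l$ again, together with $D^{-(k-1)}=\frac1{(k-2)!}\int_0^\infty u^{k-2}e^{-uD}du$:
$$k!\sum_Qp^Q\,\mathbb ED_Q^{-(k-1)}\le k(k-1)\int_0^\infty\sum_Qe^{-u(\mu-\sum_{l\in Q}p_l)}\prod_{l\in Q}(1-e^{-up_l})\,\frac{du}{u^2}.$$
Consider independent Poisson variables with means $up_l$, for $l\in I\cup\{0\}$. The summand for $Q$ is the probability that exactly those indexed by $Q$ are nonzero. The sum is therefore at most $\mathbb P(\mathrm{Poi}(u)\ge k)=\mathbb P(\Gamma_k\le u)$, where $\Gamma_k$ is a Gamma variable of shape $k$. Hence the integral is at most $\mathbb E\Gamma_k^{-1}=1/(k-1)$, which proves part 3. ∎

**Lemma A.5 (Loss).** Under condition (a) or (b) of Proposition 3.1, $\;\mathsf L\le0.88\,\dfrac{a-b}{1-2b/3}$.

*Proof.* Both $\psi_Q$ and $\psi_Q'$ are positive and increasing. So $\bar\psi_Q\le\psi_Q$ and $\bar\psi_Q'\le\psi_Q'/3$, which gives $(\psi_Q\bar\psi_Q)'\le\frac43\psi_Q\psi_Q'$. Integrate over $t\in[b,a]$ and substitute $s=a+b-t$, so that $Z_Q-t=D_Q+s$. We obtain
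$$\mathsf L\le\frac23\sum_{k\text{ odd}}\gamma_k\,\rho^{k-1}\int_b^aJ_k(s)\,ds,\qquad\gamma_k=\frac{(k-2)!!}{(k-1)!!}\le1.\tag{11}$$
Over odd $k$, we have $\sum\gamma_k\rho^{k-1}=(1-\rho^2)^{-1/2}$ and $\sum k\gamma_k\rho^{k-1}=(1-\rho^2)^{-3/2}$. Recall that $\rho\le2/\pi$.

*Condition (a).* Put $\alpha=1.005$. Since $D_Q+\alpha b\le\alpha(D_Q+b)$, Lemma A.4(2) gives
$$\Omega_k(b)\le\alpha^{k+1}\,\Omega_k(\alpha b)\le\frac{\alpha^{k+1}}{\mu+4b/3}.$$
Since $D_Q\le\mu$, we have $\Omega_k(s)\le\big(\frac{\mu+b}{\mu+s}\big)^2\Omega_k(b)$ for $s\ge b$. Hence
$$\int_b^aJ_k(s)\,ds\le\frac{\alpha^{k+1}(\mu+b)(a-b)}{(\mu+a)(\mu+4b/3)}\le\frac{\alpha^{k+1}(a-b)}{\mu+a+b/3}=\frac{\alpha^{k+1}(a-b)}{1-2b/3}.$$
The resulting constant in (11) is $\frac23\alpha^2(1-\alpha^2\rho^2)^{-1/2}<0.877$.

*Condition (b).* It suffices to show that $\sum_k\gamma_k\rho^{k-1}J_k(s)\le1.32$ on $[b,a]$. On this interval $\mu+s\ge1-\tau$. So Lemma A.4(1) gives $J_k(s)\le1/(1-(k+1)\tau)$ whenever the denominator is positive.

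If $\tau=1/200$, this bound is at most $1+(k+1)/170$ for $k\le29$. Using Lemma A.4(3) for larger $k$, the sum is at most
$$(1-\rho^2)^{-1/2}+\frac{(1-\rho^2)^{-1/2}+(1-\rho^2)^{-3/2}}{170}+\sum_{\substack{k\ge31\\k\text{ odd}}}20k\rho^{k-1}<1.2968+0.0205+0.002<1.32 .$$
If $\tau=1/10$, then $\rho\le2/(15\pi)$. Using part 1 for $k=1$ and part 3 for $k\ge3$, the sum is at most $1.25+20\big((1-\rho^2)^{-3/2}-1\big)<1.31$. ∎

### A.3 Full results

*Proof of Proposition 3.1.* The function $\Phi$ is homogeneous of degree two, and by Lemma A.2 it is smooth where $p_0>0$. Along (3),
$$\tfrac d{dt}\log\|\mathbf w\|_2=\Phi(\mathbf v)-\lambda_{\mathbf w},\qquad\dot{\mathbf v}=\tfrac12(\mathbf I_d-\mathbf{vv}^\top)\nabla\Phi(\mathbf v).$$
Since $\kappa=\rho^2/(\pi(1+\lambda)^r)$, the chain rule gives (4), with $q_i$ as in (6). In particular, $q_i\ge\pi^2/4>2$ for $i\in[r]$.

By (7), every $\frac d{dt}\log p_i$ is bounded. The solution therefore exists for all time and stays generic, so it is unique and no sign changes. Finally, Lemmas A.3 and A.5 give $q_j-q_i\ge0.008\,(p_i-p_j)$ when $p_i>p_j$. When $p_i=p_j$, we have $q_i=q_j$ by symmetry. ∎

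*Proof of Theorem 3.2.* Each set $\{p_i=p_j\}$ with $i,j\in[r]$ is invariant, so the order is preserved. By (4), $\frac d{dt}\log(p_i/p_0)\ge2\kappa$ for $i\in[r]$. Thus $p_0/(1-p_0)\le e^{-2\kappa(t-t_0)}$, and in particular $p_1\ge1/(2r)$ for $t\ge t_0$.

The pair $(1,2)$ satisfies condition (a) at all times, so
$$\frac d{dt}\Big(\frac{p_1}{p_2}-1\Big)=\kappa\,\frac{p_1}{p_2}(q_1-q_2)\le-\frac{\kappa p_1}{200}\Big(\frac{p_1}{p_2}-1\Big).$$
Integrating proves the claims. ∎

**Lemma A.6.** Every generic neuron satisfies $\|\mathbf v-\operatorname{rd}(\mathbf v)\|_2^2\le\Lambda-1$. At any point where (5) holds for all pairs, the flow satisfies $\dot\Lambda\le-\frac\kappa{200r}(\Lambda-1)$.

*Proof.* All sums run over $[r]$. By Jensen's inequality,
$$\|\mathbf v-\operatorname{rd}(\mathbf v)\|_2^2=2-\frac2r\sum_i\sqrt{rp_i}\le2-2\Lambda^{-1/2}\le\Lambda-1 .$$
For the second claim, apply (4), and then apply (5) to the terms $(i,j)$ and $(j,i)$ together:
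$$-\frac{r^2\dot\Lambda}\kappa=p_0\sum_i\frac{q_i}{p_i}+\sum_{i,j}\frac{p_j}{p_i}(q_i-q_j)\ge2p_0r^2\Lambda+\frac1{200}\sum_{i,j}\frac{p_j}{p_i}(p_j-p_i).$$
Since $\sum_jp_j^2\ge(1-p_0)^2/r$, the last sum is at least $(1-2p_0)r\Lambda-r$. So the right side is at least $r(\Lambda-1)/200$. ∎

*Proof of Theorem 3.3.* Order the features as in Theorem 3.2, and put $\bar p_i=p_i/(1-p_0)$. As long as (5) holds for all pairs, every ratio $p_1/p_j$ is nonincreasing, and hence so is $\bar p_1$.

Under the first hypothesis, $p_1<\bar p_1\le\tau$ up to and including any first time at which $p_1$ would reach $\tau$. So there is no such time, and condition (b) always holds. Under the second hypothesis, $p_1/p_r$ likewise stays below $1.005$, so condition (a) always holds for all pairs. In both cases Lemma A.6 gives the bound, because the signs are constant.

For a Gaussian initialization, $\mathbf{Mw}(0)/\|\mathbf{Mw}(0)\|_2$ is uniform on the unit sphere of $\mathbb R^r$. The standard spherical cap bound shows that each of its squared coordinates exceeds $\tau$ with probability at most $2e^{-\tau r/2}$. A union bound finishes the proof. ∎

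## B Proofs of the Finite-Sample and Downstream Guarantees

*Proof of Theorem 3.4.* We first analyze the recursion (2) for one neuron, using a drift and martingale decomposition as in [17]. We then show that (1) agrees with (2). Put
$$K=\frac{64d}{\delta^2},\qquad t_*=\frac{C_1r}\kappa\log\frac d{\epsilon\delta},\qquad T=\Big\lceil\frac{C_2\,r^2K\,t_*^2}{\delta\epsilon^4}\Big\rceil,\qquad h=\frac\eta{1-\eta}=\frac{t_*}T,$$
where $C_1$ and $C_2$ are large absolute constants.

Under (2), $\mathbf v^{t+1}$ is the direction of $\mathbf v^t+h\mathbf g^t$, where $\mathbf g^t=yy'\sigma(\mathbf v^{t\top}\mathbf x')\sigma'(\mathbf v^{t\top}\mathbf x)\mathbf x$. Given the past, $\mathbf g^t$ has mean $\frac12\nabla\Phi(\mathbf v^t)$ and satisfies $\mathbb E(\mathbf u^\top\mathbf g^t)^2\le\|\mathbf u\|_2^2$ for every $\mathbf u$. All iterates are almost surely generic.

**Step 1: Initialization.** Let $\bar{\mathbf p}=(p_1,\dots,p_r)/(1-p_0)$. Except with probability $2re^{-\tau r/8}$, initially $\|\bar{\mathbf p}\|_\infty\le\tau/4$. In that case $\|\bar{\mathbf p}\|_{10}\le(\tau/4)^{0.9}\le\tau/2$.

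A uniform unit vector satisfies $\mathbb P(p_i\le u)\le\sqrt{du}$. Hence
$$\mathbb P(\Lambda^0>K)\le\sum_{i\in[r]}\mathbb E\min\Big(1,\frac1{r^2Kp_i}\Big)\le2\sqrt{d/K}=\delta/4 .$$
Condition on an initialization with $\|\bar{\mathbf p}\|_{10}\le\tau/2$ and $\Lambda^0\le K$. Let $\theta$ be the first time at which $\Lambda>2K$ or $\|\bar{\mathbf p}\|_{10}>\tau$, truncated at $T$.

**Step 2: Drift.** Regard $F_1=\log\Lambda$ and $F_2=\log\|\bar{\mathbf p}\|_{10}$ as scale-invariant functions of $\mathbf w$, and write $\dot F=\langle\nabla F,\frac12\nabla\Phi\rangle$. Condition (b) holds before time $\theta$. So Lemma A.6 gives
$$\dot F_1\le-\frac\kappa{200r}\big(1-e^{-F_1}\big).$$
Also $\dot F_2\le0$, because by (4) and (5),
$$\frac d{dt}\sum_i\bar p_i^{\,10}=10\kappa\sum_{i<j}\bar p_i\bar p_j\,(\bar p_i^{\,9}-\bar p_j^{\,9})(q_i-q_j)\le0 .$$

**Step 3: Noise.** Use the variables $\log\|\mathbf w\|_2$ and $\log|\mathbf m_i^\top\mathbf w|$. In these variables, each $F\in\{F_1,F_2\}$ is a combination of affine and log-sum-exp functions. Its first two derivatives are bounded by absolute constants with respect to the sup norm. In particular, $\|\nabla F(\mathbf v)\|_2^2\le Cr^2\Lambda$.

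Let $N_t^2=\|\mathbf g^t\|_2^2+\sum_i(\mathbf m_i^\top\mathbf g^t)^2/p_i^t$. If $hN_t\le1/2$, then step $t$ changes no sign, and Taylor's theorem gives
$$\big|F(\mathbf v^{t+1})-F(\mathbf v^t)-h\langle\nabla F(\mathbf v^t),\mathbf g^t\rangle\big|\le Ch^2N_t^2 .$$
Consider the martingale
$$h\sum_{s<\min(t,\theta)}\big\langle\nabla F(\mathbf v^s),\,\mathbf g^s-\tfrac12\nabla\Phi(\mathbf v^s)\big\rangle .$$
Both its variance and $\mathbb E\sum_{s<\theta}h^2N_s^2$ are at most $Ch^2Tr^2K\le C\delta\epsilon^4/C_2$.

Apply Doob's inequality to the martingale and Markov's inequality to the sum. With probability at least $1-\delta/4$, no sign changes up to time $\theta$, and for both functions and all $t\le\theta$,
$$F(\mathbf v^t)=F(\mathbf v^0)+h\sum_{s<t}\dot F(\mathbf v^s)+e_F^t,\qquad|e_F^t|\le\epsilon^2/8 .$$
Since the drifts are nonpositive and $\epsilon^2/8<\log2$, neither stopping condition is met at time $\theta$. So $\theta=T$.

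**Step 4: Convergence.** The sequence $S_t=F_1(\mathbf v^t)-e_{F_1}^t$ is nonincreasing, and $S_0\le\log K$. While $S_t\ge\epsilon^2/4$, we have $F_1(\mathbf v^t)\ge S_t/2$, and so
$$S_{t+1}\le S_t-\frac{c\kappa h}r\min(1,S_t).$$
For $C_1$ large, it follows that $S_T\le\epsilon^2/4$. Lemma A.6 then gives
$$\|\mathbf v^T-\operatorname{rd}(\mathbf w^0)\|_2^2\le e^{3\epsilon^2/8}-1\le\epsilon^2 .$$

**Step 5: The hinge loss stays affine.** Run (2) for all $m$ neurons. We have $\Phi(\mathbf v)\le1/(2\pi)$ and $\eta\le1/(2d)$. So each step multiplies $\mathbb E\|\mathbf W^t\|_F^2$ by at most $(1-\eta)^2+\eta/\pi+\eta^2d\le1$.

The prediction in round $t$ therefore satisfies $\mathbb E|\hat y|\le\mathbb E\|\mathbf W^t\|_F^2\le md\nu_{\mathbf w}^2$. By Markov's inequality, all $T$ predictions lie in $(-1,1)$ with probability at least $1-\delta/4$. On that event (1) and (2) coincide. Adding the failure probabilities completes the proof. ∎

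*Proof of Corollary 3.5.* The vectors $\mathbf u_j=\operatorname{sign}(\mathbf{Mw}_j(0))$ are i.i.d. uniform on $\{\pm1\}^r$. They are independent of whether the first condition of Theorem 3.3 holds.

For part 1, all limits equal $\mathbf v_j=\mathbf M^\top\mathbf u_j/\sqrt r$, except with probability $2mre^{-\tau r/2}$. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. So each new neuron enlarges the span of the vectors $(1,(u_{ji}u_{jl})_{i<l})$ with probability at least $1/4$, until that span is full. By a Chernoff bound, it is full with probability at least $1-\delta$.

On this event no nonzero linear form vanishes on all the $\mathbf u_j$, since its square would vanish too. Hence the $\mathbf v_j$ span the row space of $\mathbf M$.

Following the linearization in [18], solve for the symmetric matrices $\mathbf B$ whose range lies in this span and which satisfy $\mathbf v_j^\top\mathbf B\mathbf v_j=\operatorname{tr}(\mathbf B)/r$ for all $j$. Writing $\mathbf B=\mathbf M^\top\mathbf B'\mathbf M$, the equations become $\sum_{i<l}B'_{il}u_{ji}u_{jl}=0$. They hold exactly when $\mathbf B'$ is diagonal. A random solution therefore has $r$ distinct nonzero eigenvalues, with unit eigenvectors $\pm\mathbf m_i$.

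For part 2, each neuron converges to any given diagonal with probability at least $2^{-r-1}$. A union bound shows that all diagonals occur with probability at least $1-\delta$. If $\mathbf{Mx}=\mathbf z\in\{\pm1\}^r$, the unit for the diagonal $\mathbf u$ outputs $\sigma(\mathbf u^\top\mathbf z-r+1)$. This equals $1$ when $\mathbf z=\mathbf u$ and $0$ otherwise. Give one such unit the weight $g(\mathbf u)$ for each $\mathbf u$, and discard the remaining neurons. ∎

## C Negative Results

*Proof of Theorem 3.7.* By symmetry, take $\{i,j\}=\{1,2\}$. Let a generic $\mathbf p$ tend to the point with $p_1=p_2=1/2$. For singletons,
$$\sqrt{p_l}\,\psi_{\{l\}}(t)=\arcsin\sqrt{p_l/(1-t)}.$$
Keeping only the term $Q=\{2\}$ in (6) gives
$$\liminf\Big(q_1-\frac{\pi^2}{4\lambda}\Big)\ge\frac\pi2\,\mathbb E\arcsin\frac1{\sqrt{2-U^2}}>\frac{\pi^2}8,$$
and the same bound holds for $q_2$.

Now consider $q_l$ for $l\ge3$. The terms $Q=\{1\}$ and $Q=\{2\}$ each tend to $(\pi/4)^2$. Every other set of odd size contains an index larger than $2$, so $p^Q\to0$. Meanwhile $Z_Q-p_l$ almost surely has a positive limit. By (7) and dominated convergence, all these terms tend to zero. Hence
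$$q_l-\frac{\pi^2}{4\lambda}\to\frac{\pi^2}8 .$$

So there is $\delta_0\in(0,1/6)$ such that, on the region $\min(p_1,p_2)>\frac12-\delta_0$, we have $\min(q_1,q_2)\ge q_l+\delta_0$ for all $l\ge3$.

Start in this region, say with $p_1\ge p_2$. This order is preserved, and condition (a) gives $q_2\ge q_1$. Thus $q_2$ is the largest growth rate, $p_2$ is nondecreasing by (4), and the flow never leaves the region. It follows that $p_l/p_2\to0$ for every $l\ge3$. Theorem 3.2 gives $p_0\to0$ and $p_1/p_2\to1$. Since the signs are constant, $\mathbf v(t)$ converges to the corresponding vector $(\pm\mathbf m_1\pm\mathbf m_2)/\sqrt2$. ∎
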